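\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\one{\mathbf{1}}

\title{A maximum principle for averaging dynamics\\ with bounded waiting times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who average over a changing directed network may agree, settle at different values, or never settle. For self-confident agents whose positive weights are bounded below, Sikder (2020) stated that each sink component of the long-run network reaches consensus, and gave a necessary and sufficient condition for the whole system to converge. The proof of that criterion uses a hypothesis missing from its statement: the waiting times between activations of each persistent edge are bounded. Under this hypothesis we derive both results from one short maximum principle, with no ergodic theorem and no contraction estimate. Without it, both printed statements are false. We also show that the criterion survives unbounded waiting times, provided that the products of the diagonal blocks of the update matrices converge from every starting time.
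\end{abstract}

\section{Introduction}

Repeated averaging is a basic model of social influence. It tends to produce agreement in a well-connected population \cite{degroot}, while agents who are also pulled towards outside signals can disagree permanently \cite{fj}. If the weights change over time, such agents can also be pulled back and forth for ever. A modeller therefore needs to know whether a steady state exists before asking what it looks like.

Sikder \cite{sikder} addresses this question through the graph of interactions that recur indefinitely. Theorem 1 of that paper asserts consensus within each sink component of the graph. Theorem 2, the main result, characterises convergence of the whole system by an asymptotic linear relation between the weights. Both are stated assuming only that self-weights and all other positive weights are bounded below. In that form they cannot be proved. An example of Moreau \cite{moreau} contradicts the first, and we adapt it to contradict the second. The proof of Theorem 2 in \cite[Appendix A3]{sikder} does, however, use a finite bound $T$ on the time needed for all persistent edges to appear. We make that hypothesis explicit and prove both theorems in full under it.

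Several parts of the picture are well established. Consensus under bounded waiting times is classical \cite{moreau,blondel}; see \cite{tutorial} for a review. Lorenz \cite{lorenz} treats several sinks and slowly growing waiting times, and shows that the diagonal blocks of the matrix product converge, although the block linking the other agents to the sinks need not. Related stability conditions for agents with private signals appear in \cite{ptcf,aa}. Holtz \cite{holtz} gives an analogous convergence criterion for block triangular products in which one diagonal block is the identity and the other contracts uniformly at every step.

The only proof of Sikder's criterion that we know is the original one. It treats the sinks using Wolfowitz's theorem \cite{wolfowitz} and a lemma on zero patterns. It then bounds row sums by induction on the distance to a sink, and finally controls a series of accumulated errors. The standard estimates in \cite{blondel,lorenz} shorten these steps, but three tasks remain: a contraction inside the sinks, a contraction outside them, and a perturbation argument.

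We replace all three by one observation. If an agent is close to the largest value that recurs in the long run, then everyone it has just listened to was close to that value too. A largest group of agents that approach this value simultaneously therefore has no outgoing edge, and so contains a sink. The closest earlier argument we know is that of Bentaibi, Caravenna, Gauthier and Rossi \cite{bcgr}, who prove consensus in continuous time by constructing a limit trajectory and examining the agents that attain its maximum. Our version needs no limit system and tolerates vanishing errors in the dynamics, which is why it yields the convergence criterion as well as consensus.

The paper makes three contributions. The first is this short proof, which occupies Appendices A1--A3 and relies on no cited result. The second is the counterexample to the printed criterion. The third is a separate short argument showing what remains true when waiting times are unrestricted.

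\section{Model and Definitions}

There are $N$ agents, whose states evolve according to
\begin{equation}\label{eq:model}
x(t+1)=A(t)x(t),
\end{equation}
where $A(t)$ is a given sequence of row stochastic matrices. We take $x(t)\in\mathbb{R}^N$, since vector-valued states can be treated one coordinate at a time. We write $A(t:s)=A(t)\cdots A(s)$, with $A(t:t+1)=I$, and use the same notation for other matrix sequences. The vector of ones is $\one$, and $\norm{\cdot}$ is the maximum norm. Stochastic matrices do not increase this norm, so every trajectory is bounded.

The edge $(i,j)$ is \emph{active} at time $t$ if $A_{ij}(t)>0$, that is, if $i$ listens to $j$. The \emph{infinite graph} $\mathcal{G}_\infty$ consists of the edges with $\sum_t A_{ij}(t)=\infty$. A \emph{sink} is a strongly connected component of $\mathcal{G}_\infty$ with no outgoing edge. Every nonempty set of nodes with no outgoing edge contains a sink. Nodes outside the sinks are called \emph{quasi-connected}.

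We consider the following assumptions for $t\ge t_0$, where $\delta>0$ and the integer $T\geq 1$ are fixed:
\begin{itemize}
\item[(1)] $A_{ij}(t)\in\{0\}\cup[\delta,1]$ for all $i,j$.
\item[(2)] $A_{ii}(t)\ge\delta$ for all $i$.
\item[(T)] Each edge of $\mathcal{G}_\infty$ is active at least once in any $T$ consecutive steps.
\end{itemize}
Assumptions (1) and (2) are those stated in \cite{sikder}, and (T) is the one used in its Appendix A3.

Assumption (1) is always in force, so an edge outside $\mathcal{G}_\infty$ is active only finitely often. As in \cite{sikder}, we take $t_0$ later than all such activations. We then reset the clock so that $t_0=0$. Listing the quasi-connected nodes first gives
\[
A(t)=\begin{pmatrix}Q(t)&R(t)\\0&S(t)\end{pmatrix},
\qquad
x(t)=\begin{pmatrix}x_{QC}(t)\\x_{SC}(t)\end{pmatrix},
\]
where $S(t)$ is block diagonal with one stochastic block for each sink.

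\subsection{Long-run outcomes}

\begin{defn}
(Convergence). The model \emph{converges} if $x(t)$ has a limit $x^*$ for every choice of the state at time $t_0$. Equivalently, $A(t:t_0)$ has a limit.\footnote{This is the property used in the proofs of \cite{sikder}, and it implies convergence from any earlier time. No necessary condition on the later weights could follow from convergence from an earlier time alone, since a single earlier update $\one\one^\top/N$ freezes every trajectory. See \cite[Section 3.2]{rai}.}
\end{defn}

\begin{defn}
(Consensus and heterogeneity). A set of agents reaches \emph{consensus} if their states tend to a common limit. A state is \emph{heterogeneous} if its entries are pairwise distinct.
\end{defn}

\section{Consensus, convergence and waiting times}

We begin with the sinks, which evolve independently of the other agents. All proofs are in the Appendix.

\begin{theorem}\label{thm:sink}
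Under Assumptions (1), (2) and (T), every sink reaches consensus. In particular, $S=\lim_{t\to\infty}S(t:0)$ exists.
\end{theorem}

Assumption (T) is needed here only to ensure that a limit exists. The obstruction to heterogeneity identified in \cite{sikder} holds without it.

\begin{cor}\label{cor:het}
Under Assumption (1), the limit of any convergent trajectory is constant on each sink. It can therefore be heterogeneous only if every sink is a single node.
\end{cor}

A quasi-connected agent may hear from several sinks in changing proportions. The main theorem says when these changes are compatible with a steady state.

\begin{theorem}\label{thm:main}
Under Assumptions (1), (2) and (T), the model converges if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] $Q(t)\to Q$ and $R(t)\to R$ for some matrices $Q$ and $R$.
\item[(ii)] $R(t)S=(I-Q(t))M+\epsilon(t)$ for some row stochastic matrix $M$, with $\epsilon(t)\to0$.
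\end{itemize}
\end{theorem}

\begin{cor}\label{cor:ss}
Under the same assumptions, if (ii) holds then $x^*_{QC}=Mx_{SC}(0)$ and $x^*_{SC}=Sx_{SC}(0)$. If (i) holds, then (ii) holds with $M=(I-Q)^{-1}RS$.
\end{cor}

Condition (ii) says that the proposed steady state is almost fixed by $A(t)$ for large $t$. The deviation from it then obeys \eqref{eq:model} up to a vanishing error. Our maximum principle says that the long-run extremes of such a sequence are attained on sinks. The deviation tends to zero on the sinks, so it tends to zero everywhere.

\subsection{Private signal models}

Suppose that agents also receive signals:
\[
x(t+1)=(I-\Lambda)A(t)x(t)+\Lambda b(t),
\]
where $\Lambda$ is diagonal with entries in $[0,1)$. Following \cite{sikder}, write $b(t)=W(t)c$, where $W(t)$ is row stochastic and $c$ lists the fixed states of some auxiliary ``ghost'' nodes. The agents and ghosts together obey \eqref{eq:model} with the matrices
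\[
\tilde A(t)=\begin{pmatrix}(I-\Lambda)A(t)&\Lambda W(t)\\0&I\end{pmatrix}.
\]
The criterion can then be expressed in terms of the signals.

\begin{cor}\label{cor:private}
Suppose that $\tilde A(t)$ satisfies (1), (2) and (T), that $\Lambda\ne0$, and that the infinite graph of $A(t)$ is strongly connected. For any initial state and any vector $x^*$, we have $x(t)\to x^*$ if and only if
\[
\Lambda b(t)-\bigl(I-(I-\Lambda)A(t)\bigr)x^*\to0 .
\]
\end{cor}

\subsection{Unbounded waiting times}

We now drop (T). We must still assume that $S$ exists, since otherwise condition (ii) has no meaning.

\begin{theorem}\label{thm:free}
Suppose that Assumptions (1) and (2) hold and that $S=\lim_{t\to\infty}S(t:0)$ exists. Then (i) implies (ii), and:
\begin{itemize}
\item[(a)] If the model converges, then (ii) holds.
\item[(b)] If (ii) holds and $\lim_{t\to\infty}Q(t:s)$ exists for every $s$, then the model converges.
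\item[(c)] For a row stochastic matrix $M$, we have $x_{QC}(t)\to Mx_{SC}(0)$ for every initial state if and only if $Q(t:0)\to0$ and (ii) holds with this $M$.
\end{itemize}
\end{theorem}

Since $Q(t:s)$ is a block of $A(t:s)$, the extra hypothesis in (b) is necessary for the model to converge from every starting time. Part (c) shows exactly what must replace (T) to recover the steady state of Corollary \ref{cor:ss}: the quasi-connected agents must forget their own initial states. Neither part requires $\epsilon(t)$ to be summable.

\section{Examples and Applications}

\subsection{A follower with two leaders}

Let one agent place weights $\alpha(t),\beta(t)\in[\delta,(1-\delta)/2]$ on two stubborn agents, and the remaining weight on itself. All three assumptions hold, with $S=I$ and $Q(t)=1-\alpha(t)-\beta(t)$. Condition (ii) becomes
\[
(\alpha(t),\beta(t))-(\alpha(t)+\beta(t))M\to0 .
\]
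The model thus converges exactly when $\alpha(t)/(\alpha(t)+\beta(t))$ does. The total attention paid to the leaders may keep fluctuating, so (ii) is strictly weaker than (i).

\subsection{A slow go-between}

The following variant of Moreau's example \cite{moreau} shows that (T) cannot simply be deleted from Theorem \ref{thm:sink} or Theorem \ref{thm:main}. There are four agents. In the move $(i,j)$, agent $i$ replaces its state by $(x_i+x_j)/2$ and the others keep theirs. Run cyclically through the moves
\[
(2,1),\quad(1,2),\quad(2,3),\quad(3,2),\quad(1,4),
\]
using one move per phase, and let phase $k=1,2,\ldots$ repeat its move $k+2$ times. Assumptions (1) and (2) hold with $\delta=1/2$. The only sink is $\{4\}$, so $S=(1)$. Since rows sum to one, (ii) holds with $M=\one$ and $\epsilon(t)=0$.

Start from $(0,0,1,0)^\top$, and compare with the process in which each phase copies $x_j$ to $x_i$ exactly. In that process agents $1$ and $4$ stay at $0$, agent $3$ stays at $1$, and agent $2$ visits both values in every cycle. On $[0,1]^4$, phase $k$ differs from exact copying by at most $2^{-k-2}$, and later phases do not enlarge earlier errors. At the end of each phase the two processes therefore differ by at most $\sum_{k\ge1}2^{-k-2}=1/4$. Hence $x_2(t)\le1/4$ infinitely often and $x_2(t)\ge3/4$ infinitely often. This contradicts Theorem 2 of \cite{sikder} as printed.

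If agent $4$ and the move $(1,4)$ are removed, the infinite graph is strongly connected and the same oscillation occurs. This contradicts Theorem 1 of \cite{sikder} as printed.

\section{Conclusion}

Under the regularity assumptions and bounded waiting times, consensus in the sinks and the convergence criterion follow from the same fact: the long-run maximum of an approximate trajectory is attained simultaneously on a whole sink. Unlike the contraction estimates, this argument gives no rate of convergence. For unbounded waiting times, Theorem \ref{thm:free} reduces the validity of the criterion to the convergence of the diagonal block products. We have not characterised when those products converge.

\section*{Appendix}

\subsection*{A1: The maximum principle}

\begin{lemma}\label{lem:max}
Assume (1), (2) and (T). Let $y(t)\in\mathbb{R}^N$ be a bounded sequence with $y(t+1)-A(t)y(t)\to0$, and put $m=\limsup_{t\to\infty}\max_i y_i(t)$. Then there are a sink $C$ and times $t_k\to\infty$ such that $y_i(t_k)\to m$ for all $i\in C$. In particular, if $y_{SC}(t)\to0$, then $y(t)\to0$.
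\end{lemma}

\begin{proof}
Say that a node $i$ \emph{peaks} along a sequence $t_k\to\infty$ if $y_i(t_k)\to m$. If $(i,j)$ is active at time $t$, Assumption (1) gives
\[
y_i(t+1)\le\delta\,y_j(t)+(1-\delta)\max_l y_l(t)+o(1).
\]
It follows that
\begin{equation}\tag{$*$}
\text{if $i$ peaks along $t_k+1$ and $(i,j)$ is active at every $t_k$, then $j$ peaks along $t_k$.}
\end{equation}
Indeed, the inequality yields $m\le\delta\liminf_k y_j(t_k)+(1-\delta)m$, while $\limsup_k y_j(t_k)\le m$ by the definition of $m$. By Assumption (2) we may always take $j=i$. A node that peaks along $t_k$ therefore peaks along $t_k-r$ for every fixed $r\ge0$.

Let $U$ be a largest set of nodes that peak along a common sequence $t_k$. It is nonempty because there are finitely many nodes. Suppose that $\mathcal{G}_\infty$ has an edge $(i,j)$ with $i\in U$ and $j\notin U$. By (T), after passing to a subsequence, there is a fixed $r\in\{1,\ldots,T\}$ such that this edge is active at every $t_k-r$. Since $i$ peaks along $t_k-r+1$, ($*$) shows that $j$ peaks along $t_k-r$. So does every node of $U$, contradicting maximality. Thus $U$ has no outgoing edge and contains a sink.

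If $y_{SC}(t)\to0$, it follows that $m=0$. The same holds for $-y$, so $y(t)\to0$.
\end{proof}

\subsection*{A2: Proof of Theorem \ref{thm:sink}}

A sink $C$, taken on its own, is a system of the form \eqref{eq:model} that satisfies (1), (2) and (T) and has $C$ as its only sink. By Lemma \ref{lem:max}, $\min_{i\in C}x_i(t)$ tends along a subsequence to $m=\limsup_t\max_{i\in C}x_i(t)$. Averaging never decreases the minimum, so the minimum tends to $m$ along the full sequence. Hence $x_i(t)\to m$ for all $i\in C$. Taking the coordinate vectors as initial states shows that $S$ exists. \qed

\subsection*{A3: Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ss}}

The limit $x^*$ of any convergent trajectory satisfies
\begin{equation}\label{eq:fixed}
A(t)x^*-x^*=A(t)\bigl(x^*-x(t)\bigr)+x(t+1)-x^*\to0 .
\end{equation}
Applied to the columns of $S(t:0)$, this gives $S(t)S-S\to0$. We also have the identity
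\begin{equation}\label{eq:block}
A(t)P-P=\begin{pmatrix}-(I-Q(t))L&\;R(t)S-(I-Q(t))K\\0&S(t)S-S\end{pmatrix}
\quad\text{for}\quad
P=\begin{pmatrix}L&K\\0&S\end{pmatrix}.
\end{equation}

\paragraph{Condition (ii) implies convergence.}
Take $L=0$ and $K=M$, so that $A(t)P-P\to0$. Put $h=Px(0)$ and $y(t)=x(t)-h$. Then $y$ is bounded, $y_{SC}(t)\to0$, and
\[
y(t+1)-A(t)y(t)=A(t)h-h\to0 .
\]
Lemma \ref{lem:max} gives $x(t)\to h$, which is the steady state in Corollary \ref{cor:ss}.

\paragraph{Convergence implies (ii).}
Take $P=\lim_t A(t:0)$, which is stochastic and has the form in \eqref{eq:block}. Applying \eqref{eq:fixed} to its columns gives
\[
(I-Q(t))L\to0,\qquad R(t)S-(I-Q(t))K\to0 .
\]
Let $J$ be any row stochastic matrix of the same shape as $K$, and put $M=K+LJ$. Then $M\ge0$, $M\one=K\one+L\one=\one$, and (ii) holds.

\paragraph{Condition (i) implies (ii).}
The constant sequence $B=\bigl(\begin{smallmatrix}Q&R\\0&I\end{smallmatrix}\bigr)$ is stochastic and satisfies (1), (2) and (T). An edge of $\mathcal{G}_\infty$ starting at a quasi-connected node has weight at least $\delta$ infinitely often, so it is an edge of $B$. Each such node thus has a path in $B$ to the lower block, and the sinks of $B$ are the individual nodes of that block. Lemma \ref{lem:max}, applied to $B$ and $y(t)=(Q^tz,0)$ for arbitrary $z$, gives $Q^t\to0$. Hence $(I-Q)^{-1}=\sum_{k\ge0}Q^k$ exists and is nonnegative. The matrix $M=(I-Q)^{-1}RS$ is row stochastic because $RS\one=R\one=(I-Q)\one$. Finally, $R(t)S-(I-Q(t))M\to RS-(I-Q)M=0$. \qed

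\subsection*{A4: Proof of Corollary \ref{cor:het} and Corollary \ref{cor:private}}

For Corollary \ref{cor:het}, let $U$ be the set of nodes of a sink $C$ at which $x^*$ attains its maximum over $C$. If $U\ne C$, some edge $(i,j)$ of $\mathcal{G}_\infty$ leads from $U$ to $C\setminus U$. At each of its infinitely many activations,
\[
x_i^*-(A(t)x^*)_i\ge\delta(x_i^*-x_j^*)>0 .
\]
This contradicts \eqref{eq:fixed}, which uses only stochasticity.

For Corollary \ref{cor:private}, an agent with $\Lambda_{ii}>0$ has a persistent edge to some ghost, and every agent has a path to that agent. The sinks are therefore the ghosts. The sequence $y(t)=(x(t)-x^*,0)$ is bounded, vanishes on the sinks, and satisfies
\[
y(t+1)-\tilde A(t)y(t)=\Bigl(\Lambda b(t)-\bigl(I-(I-\Lambda)A(t)\bigr)x^*,\;0\Bigr).
\]
If the right side tends to zero, so does $y(t)$ by Lemma \ref{lem:max}. The converse is immediate from the same identity. \qed

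\subsection*{A5: Proof of Theorem \ref{thm:free}}

The last two paragraphs of A3 use (T) for the sequence $A(t)$ only through the existence of $S$. They therefore prove (a) and the implication from (i) to (ii). They also prove the ``only if'' part of (c), where $L=0$ and $K=M$. For the remaining claims we replace Lemma \ref{lem:max} by the following lemma. Its proof adapts the familiar device of telescoping squares to bound the quadratic variation of a bounded martingale.

\begin{lemma}\label{lem:square}
Assume (1). If $h\in\mathbb{R}^N$ satisfies $A(t)h-h\to0$, then $\sup_{t\ge s}\norm{A(t:s)h-h}\to0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
We may suppose that $h$ is not constant. Let $g$ be the least nonzero value of $|h_i-h_j|$, and put $q_i=h_i^2$, $e(t)=A(t)h-h$ and $v(t)=A(t)q-q$. Then
\[
v_i(t)=\sum_jA_{ij}(t)(h_j-h_i)^2+2h_ie_i(t).
\]
If $h_j=h_i$ for every $j$ with $A_{ij}(t)>0$, then $e_i(t)=v_i(t)=0$. Otherwise $v_i(t)\ge\delta g^2-2\norm{h}\norm{e(t)}$. Fix $\eta>0$. Since $e(t)\to0$, in both cases $|e_i(t)|\le\eta v_i(t)$ once $t$ is large enough. For large $s$ and all $t\ge s$ we obtain, entry by entry,
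\[
|A(t:s)h-h|=\Bigl|\sum_{k=s}^tA(t:k+1)e(k)\Bigr|
\le\eta\sum_{k=s}^tA(t:k+1)v(k)
=\eta\bigl(A(t:s)q-q\bigr)\le\eta\norm{h}^2\one .
\]
As $\eta$ was arbitrary, the lemma follows.
\end{proof}

Now assume (ii), and define $h$ and $y(t)=x(t)-h$ as in A3, so that $A(t)h-h\to0$ and $y_{SC}(t)\to0$. For $t\ge s$ we have $y(t+1)=A(t:s)y(s)+A(t:s)h-h$. The upper block of this identity gives
\[
\norm{y_{QC}(t+1)-Q(t:s)y_{QC}(s)}\le\rho(s),
\qquad
\rho(s)=\norm{y_{SC}(s)}+\sup_{u\ge s}\norm{A(u:s)h-h},
\]
and $\rho(s)\to0$ by Lemma \ref{lem:square}.

Under the hypothesis of (b), for every $s$ the sequence $y_{QC}$ eventually stays within $\rho(s)$ of a convergent sequence. It is therefore Cauchy, which proves (b).

For the ``if'' part of (c), Assumption (2) gives $Q(t:0)=Q(t:s)Q(s-1:0)\ge\delta^sQ(t:s)\ge0$ entrywise. Hence $Q(t:s)\to0$ for every $s$. It follows that $\limsup_t\norm{y_{QC}(t)}\le\rho(s)$ for every $s$, and so $x(t)\to h$. \qed

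\end{document}
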